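# The approximability of board packing with *d* rectangle sizes and non-negative gains

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the board packing problem (BoPP), rectangles are bought and placed on a board, possibly overlapping, to maximize the gain of the covered cells minus the cost of the rectangles. The problem is known to be NP-hard. We determine how well it can be approximated when gains and costs are non-negative and the rectangles have $d$ different sizes. Using only one of the sizes gives the ratio $(1+\varepsilon)d$ in polynomial time. Our main result is that, for every fixed $d\ge2$, the ratio $d-\varepsilon$ is NP-hard to achieve. This holds even if all gains are 0 or 1, all rectangles have the same area and cost, and the supply is unlimited. The sharp bound relies on the Unique Games Theorem, proved in a 2026 preprint; without that theorem we obtain $d/4-\varepsilon$. When the number of sizes is unrestricted, the ratio $O(\log n)$ is achievable on $n\times n$ boards with non-negative gains and costs, while $(\log n)^{1-\varepsilon}$ is not, unless NP has quasi-polynomial algorithms.

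*Keywords:* Combinatorial optimization; Board packing; Covering; Hardness of approximation; Integrality gap

## 1. Introduction

An instance of the *board packing problem* (BoPP) consists of a board with $m$ rows and $n$ columns, an integer gain for each cell, and a list $R$ of rectangles. Each rectangle has an integer height, width, and cost. A solution selects some of the rectangles and places each of them, without rotation, on a block of cells of its size. Overlaps are permitted. The *profit* is the total gain of the cells covered at least once, minus the total cost of the selected rectangles.

Throughout this paper, gains and costs are non-negative. We write OPT for the largest profit and $d$ for the number of different sizes $h\times w$ in $R$. An algorithm has *ratio* $\rho$ if it always finds a solution of profit at least $\mathrm{OPT}/\rho$.

The problem was introduced by Abraham, Dosa, Hvattum, Olaj, & Tuza (2023). They proved it NP-hard for $2\times2$ rectangles and gains in $\{0,1\}$, and they developed an integer programming model and an evolutionary algorithm. One of their experiments keeps the number of rectangles fixed and varies the number of different rectangles. It suggests that variety makes the problem harder. Their hardness theorem does not address this effect, since it concerns exact optimization with a single size.

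We determine the effect of variety in the worst case. One size admits an approximation scheme, so the best single size yields nearly a $1/d$ fraction of the optimum. This method makes no attempt to combine different sizes. Nevertheless, assuming P ≠ NP and using the Unique Games Theorem, we show that no polynomial-time algorithm guarantees any constant fraction above $1/d$. For $d=2$ the two sizes in our construction are rotations of each other. Hence, for identical rectangles, merely allowing rotation by 90 degrees moves the approximation threshold from 1 to 2. Table 1 summarizes the results.

**Table 1.** Polynomial-time approximation of BoPP with non-negative gains and costs, for any fixed $\varepsilon>0$.

| Instances | Achievable ratio | Impossible ratio | Assumption for impossibility |
|---|---|---|---|
| One size | $1+\varepsilon$ | $1$ (Abraham et al., 2023) | P ≠ NP |
| $d\ge2$ sizes, $d$ fixed | $d+\varepsilon$ | $d-\varepsilon$ | P ≠ NP, using the Unique Games Theorem |
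| Any sizes, $n\times n$ board | $O(\log n)$ | $(\log n)^{1-\varepsilon}$ | NP has no quasi-polynomial algorithms |

Three lines of earlier work are relevant. The first concerns objectives of the form "coverage minus cost". On arbitrary set systems these can express maximum independent set, by letting each vertex cover its incident edges and cost one unit less than it covers; see Feige, Immorlica, Mirrokni, & Nazerzadeh (2013). We use the same pricing. The difficulty in BoPP is that the sets must be rectangles of only $d$ sizes, and that every translate of a rectangle is available at the same price.

The second line concerns geometric objects whose positions are prescribed. In the discrete independent set problem, no given point may lie in two selected objects. Chan & Har-Peled (2012) gave constant ratios for objects of linear union complexity, and Ene, Har-Peled, & Raichel (2017) gave a logarithmic ratio for rectangles. APX-hardness results for rectangles were proved by Chan & Grant (2014) and, for maximum coverage, by Bhore, Chan, & Manurangsi (2026). Elbassioni, Gajjala, & Ray (2026) used the Unique Games Theorem to find exact thresholds for stabbing problems; their threshold for cubes is the dimension of the space. These results do not provide lower bounds for freely movable rectangles, and we know of no published inapproximability result for BoPP.

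The third line is the closest to our construction. Pach & Tardos (2010) found families of rectangles that need many colors if no multiply covered point may see only one color. Their rectangles are indexed by pairs of words, and are thinned out by a condition on one letter of each word. We borrow this arrangement. We replace their condition by a pseudorandom one, which lets the family carry an arbitrary input graph. We also give each member two alternative positions, which is what yields the exact factor $d$, and we design the gains so that no essentially different position is profitable.

Section 2 proves the lower bounds. Section 3 applies the construction to the linear relaxation of the model of Abraham et al. (2023). Section 4 gives the approximation algorithms, and Section 5 concludes.

## 2. Inapproximability of Board Packing

All lower bounds in this section hold for the following restricted problem.

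**UniformBoardPacking($d$)** (UBP($d$))

*Input:* An $n\times n$ board with gains in $\{0,1\}$, a list of $d$ sizes of equal area, and a positive integer $c$. There are $n^2$ rectangles of each size, and each costs $c$.

*Task:* Find a solution of maximum profit.

More than $n^2$ rectangles are never useful, so the supply is effectively unlimited.

**Theorem 1.** *Let $0<\varepsilon<1$.*

* *(i) For every fixed $d\ge2$, the Unique Games Theorem implies that it is NP-hard to approximate UBP($d$) with ratio $d-\varepsilon$.*
* *(ii) Independently of that theorem, for every fixed $d$ with $d/4-\varepsilon\ge1$, it is NP-hard to approximate UBP($d$) with ratio $d/4-\varepsilon$.*
* *(iii) If $d$ is part of the input, then no polynomial-time algorithm has ratio $(\log n)^{1-\varepsilon}$, unless every problem in NP can be solved in deterministic quasi-polynomial time.*

For a simple graph $G$ with $\nu$ vertices, let $\alpha(G)$ be its independence number, and let $\beta(G)$ be the largest number of vertices in an induced bipartite subgraph. Then $\alpha(G)\le\beta(G)\le2\alpha(G)$. We use two known results, each valid for every sufficiently small fixed $\delta>0$.

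* **(A)** It is NP-hard to distinguish graphs with two disjoint independent sets, each of size at least $(1/2-\delta)\nu$, from graphs with $\alpha(G)\le\delta\nu$. Bansal & Khot (2009) derived this from the Unique Games Conjecture of Khot (2002). That conjecture is proved in the preprint OpenAI (2026).
* **(B)** It is NP-hard to distinguish $\alpha(G)\ge\nu/4$ from $\alpha(G)\le\delta\nu$. This follows from the work on 2-to-2 games completed by Khot, Minzer, & Safra (2017, 2023), which permits any constant below $1-1/\sqrt2$ in place of $1/4$.

All three parts of the theorem come from one reduction, which uses no complexity assumption.

**Proposition 1.** *Given a graph $G$ with $\nu$ vertices and an integer $d\ge2$, one can construct in time $(d\nu)^{O(d)}$ a positive integer $N$ and an instance of UBP($d$) with $n=(d\nu)^{O(d)}$, such that*
$$d\,\beta(G)\;\le\;\frac{\mathrm{OPT}}{N}\;\le\;\nu+(d-1)\beta(G)+1. \tag{1}$$

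We first transform $G$ into a graph $H$ for which $\alpha(H)/N$ satisfies these bounds. We then build a board with $\mathrm{OPT}=\alpha(H)$.

### 2.1. A pseudorandom labeling

Let $G=(V,E)$. Choose a prime $p$ with $(6d\nu)^2\le p\le2(6d\nu)^2$, and identify $V$ with a subset of the field $\mathbb F_p$. Our alphabet is $\Sigma=\mathbb F_p^2$, of size $q=p^2$. Label pairs of letters by
$$\tau\big((s,t),(s',t')\big)=ss'+t+t'\in\mathbb F_p .$$
Each label occurs on exactly $p^3$ pairs. For $U\subseteq\Sigma^2$, let $e_v(U)$ be the number of pairs in $U$ with label $v$.

The next lemma is the expander mixing estimate (Alon & Chung, 1988) for points and lines over a finite field; see also Vinh (2011). We include the short proof.

**Lemma 1.** *For all $X,Y\subseteq\Sigma$ and $v\in\mathbb F_p$,*
$$\left|\frac{e_v(X\times Y)}{p^3}-\frac{|X||Y|}{q^2}\right|\le\frac1{\sqrt p}.$$

*Proof.* Let $M$ be the $q\times q$ zero-one matrix of the relation $\tau(x,y)=v$. All its row and column sums equal $p$. Two distinct rows have exactly one common 1 if their letters differ in the first coordinate, and none otherwise. Thus $MM^{T}=pI+J-B$, where $J$ is the all-ones matrix and $B$ is block diagonal with all-ones blocks.

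Since $B$ is positive semidefinite, $\|M^Tf\|^2\le p\|f\|^2$ for every vector $f$ with sum zero. For $f=\mathbf 1_X-(|X|/q)\mathbf 1$ this gives
$$\big|e_v(X\times Y)-|X||Y|/p\big|=|f^TM\mathbf 1_Y|\le\sqrt p\,\|f\|\,\|\mathbf 1_Y\|\le q\sqrt p .$$
Dividing by $p^3$ proves the lemma. □

### 2.2. The graph $H$

A *site* of *level* $i\in\{1,\dots,d\}$ is a pair of words over $\Sigma$,
$$u=(x_1,\dots,x_i\,;\,y_i,\dots,y_d),\qquad\text{with }\tau(x_i,y_i)\in V.$$
Its *label* is $v(u)=\tau(x_i,y_i)$. The number of sites with a given level and a given label is
$$N=p^3q^{d-1}.$$

Let $u$ and $u'$ be sites of levels $i<j$. They are *linked* if both of the following hold:

* they agree in $x_1,\dots,x_i$ and in $y_j,\dots,y_d$;
* $\tau(x_l,y_l)\notin V$ for all $i<l<j$, where $x_l$ is read from $u'$ and $y_l$ from $u$.

On the board, the first condition will mean that the two sites cross. The second will mean that no site of an intermediate level passes through the crossing.

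A *sign* is an element of $\{-1,+1\}$. Two signed vertices $(v,\sigma)$ and $(v',\sigma')$ of $G$ *clash* if either $v=v'$ and $\sigma\ne\sigma'$, or $vv'\in E$ and $\sigma=\sigma'$.

The vertices of $H$ are the signed sites $(u,\sigma)$. There are two kinds of edges:

* an *inner edge* joins $(u,-1)$ and $(u,+1)$, for every site $u$;
* a *link edge* joins $(u,\sigma)$ and $(u',\sigma')$ whenever $u,u'$ are linked and $(v(u),\sigma)$ clashes with $(v(u'),\sigma')$.

**Lemma 2.** $\;d\beta(G)\le\alpha(H)/N\le\nu+(d-1)\beta(G)+1$.

*Proof.* For the lower bound, properly color a largest induced bipartite subgraph of $G$ with the two signs. Select every site whose label is colored, and give it the sign of its label. This is an independent set of size $d\beta(G)N$.

For the upper bound, let $I$ be independent in $H$. It need not treat sites with the same label consistently. We therefore replace it by a union of product sets, which can also be evaluated at words that are not sites. This step is in the spirit of dense model arguments (Reingold, Trevisan, Tulsiani, & Vadhan, 2008), but it needs only Lemma 1.

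Choose $\omega=(x_1,\dots,x_d;y_1,\dots,y_d)\in\Sigma^{2d}$ uniformly at random. Call $(v,\sigma)$ *visible at level $i$* if there are letters $x^*,y^*$ such that
$$(x_1,\dots,x_i\,;\,y^*,y_{i+1},\dots,y_d)\quad\text{and}\quad(x_1,\dots,x_{i-1},x^*\,;\,y_i,\dots,y_d) \tag{2}$$
are both sites with label $v$, and both belong to $I$ with sign $\sigma$. Let $V_i(\omega)$ be the set of vertices visible at level $i$ with at least one sign.

*Step 1: comparing $|I|$ with the number of visible vertices.* Fix $i$, $v$, and the $d-1$ letters $x_1,\dots,x_{i-1},y_{i+1},\dots,y_d$. Let $S_\sigma$ be the set of pairs $(x_i,y_i)$ with label $v$ for which the resulting site belongs to $I$ with sign $\sigma$. Let $X_\sigma$ and $Y_\sigma$ be the two projections of $S_\sigma$. Then $v\in V_i(\omega)$ exactly when $(x_i,y_i)$ lies in
$$U=(X_{-1}\times Y_{-1})\cup(X_{+1}\times Y_{+1}).$$

The sets $S_{-1}$ and $S_{+1}$ lie in $U$, and they are disjoint because of the inner edges. The intersection of two product sets is a product set. So inclusion–exclusion and three applications of Lemma 1 give
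$$\frac{|S_{-1}|+|S_{+1}|}{p^3}\le\frac{e_v(U)}{p^3}\le\frac{|U|}{q^2}+\frac3{\sqrt p}.$$
Average over the $q^{d-1}$ choices of the fixed letters, and sum over $i$ and $v$. Since $3d\nu/\sqrt p\le1/2$, we obtain
$$\frac{|I|}{N}\le\mathbb E\sum_{i=1}^d|V_i(\omega)|+\frac12. \tag{3}$$

*Step 2: bounding the number of visible vertices.* Call $\omega$ *clean* if $\tau(x_l,y_l)\notin V$ for all $l$. Suppose that $\omega$ is clean, that $(v,\sigma)$ is visible at level $i$, and that $(v',\sigma')$ is visible at level $j>i$.

Take the first site in (2) for level $i$, and the second site in (2) for level $j$. The only letters in which they can deviate from $\omega$ are $y_i$ in the former and $x_j$ in the latter. Neither letter occurs in the two conditions for being linked, so the sites are linked. Since $I$ is independent, $(v,\sigma)$ and $(v',\sigma')$ do not clash.

Let $W$ be the set of vertices that belong to at least two of the sets $V_i(\omega)$. A vertex of $W$ is visible with only one sign. Indeed, its occurrences at different levels have equal signs, and two occurrences at the same level can both be compared with one at another level.

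Two adjacent vertices of $W$ are visible at some pair of different levels, so their signs are opposite. Thus $G[W]$ is bipartite, and
$$\sum_{i=1}^d|V_i(\omega)|\le\nu+(d-1)|W|\le\nu+(d-1)\beta(G).$$

Finally, $\omega$ fails to be clean with probability at most $d\nu/p$, and the sum never exceeds $d\nu$. Such outcomes contribute at most $(d\nu)^2/p\le1/36$ to the expectation in (3). The upper bound follows. □

### 2.3. The board

Put
$$L=100q,\qquad n=L^d,\qquad A=L^{d-1},\qquad a_i=L^{i-1},\qquad b_i=L^{d-i}.$$
The rectangles of level $i$ have size $3a_i\times3b_i$. Since $a_ib_i=A$, all of them have area $9A$. The common cost is $c=A-1$.

**Frames.** Each word $(x_1,\dots,x_i)$ receives a *column frame* of level $i$. This is an interval of $11b_i$ columns, divided into eleven *slots* of $b_i$ columns, numbered $-5,\dots,5$. Slot 0 is the *core*.

The $q$ frames of level 1 are placed side by side on the board. For $i<d$, the frames of the $q$ one-letter extensions of $(x_1,\dots,x_i)$ are placed side by side at the beginning of its core. Together they occupy $11qb_{i+1}=0.11\,b_i$ columns.

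*Row frames* are nested in the opposite order of levels. The word $(y_i,\dots,y_d)$ receives a frame of level $i$, with eleven slots of $a_i$ rows. The frames of level $d$ are outermost. For $i>1$, the $q$ frames of the words $(y_{i-1},y_i,\dots,y_d)$ occupy the first $0.11\,a_i$ rows of the core of the frame of $(y_i,\dots,y_d)$.

The *box* of a site is the product of the row frame and the column frame of its two words. It consists of $11\times11$ *tiles*, each with $A$ cells. Tile $(s,t)$ is the product of row slot $s$ and column slot $t$. Different sites of the same level have disjoint boxes.

**Gains.** The following cells have gain 1 and are called *1-cells*. All other gains are 0.

1. For the inner edge of a site $u$, take the cell in the last row and last column of tile $(0,0)$ of $u$.
2. For a link edge between $(u,\sigma)$ and $(u',\sigma')$, where $u$ has the lower level, take one cell. Its row is the first row of slot $2\sigma$ in the row frame of $u$. Its column is the first column of slot $2\sigma'$ in the column frame of $u'$.
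3. For each signed site $(u,\sigma)$, take any $A-\deg_H(u,\sigma)$ cells of tile $(2\sigma,2\sigma)$ of $u$. They form the *anchor* of $(u,\sigma)$.

To see that the third rule makes sense, note that a site of level $i$ is linked to at most $q^{|i-j|}$ sites of level $j$. Each of these supplies at most one neighbor of $(u,\sigma)$. Hence $\deg_H(u,\sigma)\le dq^{d-1}\le A$.

| | $t=-2$ | $t=-1$ | $t=0$ | $t=1$ | $t=2$ |
|---|:-:|:-:|:-:|:-:|:-:|
| $s=-2$ | anchor (−) | | higher (−) | | |
| $s=-1$ | | | | | |
| $s=0$ | lower (−) | | inner | | lower (+) |
| $s=1$ | | | | | |
| $s=2$ | | | higher (+) | | anchor (+) |

**Fig. 1.** The central tiles of the box of a site. "Higher" and "lower" mark the cells of link edges leading to higher and lower levels. The sign in parentheses is the sign at this site. All other tiles of the box have zero gain.

Let $K(u,\sigma)$ consist of the anchor of $(u,\sigma)$ and the cells of all edges incident with $(u,\sigma)$.

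**Lemma 3.** *Each set $K(u,\sigma)$ has exactly $A$ cells. The sets of two distinct signed sites intersect exactly when these signed sites are adjacent in $H$. The 1-cells in the box of $u$ are precisely those of $K(u,-1)\cup K(u,+1)$, located as in Fig. 1.*

*Proof.* Consider a column that lies in a non-core slot of the frame of $(x_1,\dots,x_j)$, or is the last column of its core. The column frames containing it are exactly those of the prefixes $(x_1,\dots,x_l)$ with $l\le j$. Similarly, a row in a non-core slot of the frame of $(y_i,\dots,y_d)$, or the last row of its core, lies exactly in the frames of the suffixes $(y_l,\dots,y_d)$ with $l\ge i$. A cell in such a row and such a column can therefore lie only in boxes of levels $i\le l\le j$, and in at most one box of each level.

For an anchor cell or an inner edge cell we have $i=j$. Such a cell lies only in the box of its own site.

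Now take a link edge between $(u,\sigma)$ and $(u',\sigma')$, of levels $i<j$. The candidate boxes are those of $(x_1,\dots,x_l;y_l,\dots,y_d)$ for $i\le l\le j$, with the letters $x$ read from $u'$ and the letters $y$ from $u$. The values $l=i$ and $l=j$ give $u$ and $u'$. The intermediate values do not give sites, because $u$ and $u'$ are linked.

So the cell of this edge lies in exactly two boxes. By the nesting of the frames, it is in tile $(2\sigma,0)$ of $u$ and in tile $(0,2\sigma')$ of $u'$.

In particular, the boxes and tiles containing a 1-cell identify the edge or anchor for which it was chosen. No cell was chosen twice, and all the assertions follow. □

The *standard position* for $(u,\sigma)$ consists of the nine tiles $(s,t)$ of $u$ with $s,t\in\{0,\sigma,2\sigma\}$. It has the size of a rectangle of the level of $u$, and its set of 1-cells is $K(u,\sigma)$. The next lemma shows that the freedom to move the rectangles gives nothing more.

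**Lemma 4.** *If a rectangle of level $i$, placed anywhere on the board, covers at least $A$ 1-cells, then the set of these cells is $K(u,\sigma)$ for some signed site of level $i$.*

*Proof.* Suppose first that the rectangle meets the anchor of a signed site $(u,\sigma)$ of level $i$. Its sides are three slots long, so it lies within the tiles $(s,t)$ of $u$ with $\sigma s,\sigma t\in\{-1,\dots,5\}$. It therefore stays inside the box of $u$ and avoids both slots numbered $-2\sigma$. By Lemma 3 its 1-cells form a subset of $K(u,\sigma)$. Since $|K(u,\sigma)|=A$, equality holds.

Suppose now that the rectangle meets no anchor of level $i$. The cores of different row frames of level $i$ are separated by at least $10a_i$ rows, so the rectangle meets at most one of them. The same holds for columns. Consequently it meets

* at most one inner edge cell of level $i$;
* at most $0.11\,a_i$ rows that belong to row frames of level $i-1$ (none if $i=1$);
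* at most $0.11\,b_i$ columns that belong to column frames of level $i+1$ (none if $i=d$).

Apart from the anchors and inner edge cells of level $i$, every 1-cell lies in the box of a site of some level other than $i$. It is then in a row frame of level $i-1$ or in a column frame of level $i+1$. Hence the number of 1-cells in the rectangle is at most
$$1+0.11a_i\cdot3b_i+3a_i\cdot0.11b_i=1+0.66A<A,$$
a contradiction. □

*Proof of Proposition 1.* Given an independent set $I$ of $H$, place a rectangle in the standard position of each member. By Lemma 3 these rectangles cover pairwise disjoint sets of $A$ 1-cells. In particular, the supply suffices. Each costs $A-1$, so the profit is $|I|$.

Conversely, take an optimal solution with as few rectangles as possible. Each of its rectangles covers at least $A$ 1-cells that no other rectangle covers, since otherwise it could be removed without loss. By Lemma 4, each rectangle covers exactly one of the sets $K(u,\sigma)$, and these sets are pairwise disjoint. The corresponding signed sites are independent in $H$, and the profit equals their number.

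Thus $\mathrm{OPT}=\alpha(H)$, and (1) follows from Lemma 2. Finally, $n=(100p^2)^d=(d\nu)^{O(d)}$, and the construction takes time polynomial in $n$. □

### 2.4. Proof of Theorem 1

**Proof of (i).** Apply Proposition 1 to the graphs in (A). For fixed $d$ this takes polynomial time.

In the first case of (A) we have $\beta(G)\ge(1-2\delta)\nu$, so
$$\mathrm{OPT}\ge d(1-2\delta)\nu N.$$
In the second case we have $\beta(G)\le2\delta\nu$ and $1\le\alpha(G)\le\delta\nu$, so
$$\mathrm{OPT}\le(1+2d\delta)\nu N. \tag{4}$$
For small enough $\delta$, the quotient of these bounds exceeds $d-\varepsilon$. An algorithm with ratio $d-\varepsilon$ would then distinguish the two cases. □

**Proof of (ii).** Use (B) instead. The first case gives $\mathrm{OPT}\ge d\nu N/4$, and the second again gives (4). The quotient tends to $d/4$ as $\delta\to0$. □

**Proof of (iii).** We amplify (B) by graph products, following the approach of Berman & Schnitger (1992). Fix a sufficiently large integer $k>2/\varepsilon$. Let $G_0$ be an instance of (B) with $\delta=4^{-k}$ and with $\nu_0$ vertices, where $\nu_0$ may be assumed large. Put
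$$t=\lceil\log_2\log_2\nu_0\rceil,\qquad d=4^{kt}.$$

Let $G$ be the graph on the $\nu=\nu_0^t$ sequences of $t$ vertices of $G_0$, in which two sequences are adjacent if they are adjacent in some coordinate. A set is independent in $G$ exactly when all its projections are independent. Hence $\alpha(G)=\alpha(G_0)^t$.

Apply Proposition 1 to $G$ and $d$. In the first case of (B),
$$\mathrm{OPT}\ge d\,4^{-t}\nu N=d^{1-1/k}\nu N.$$
In the second case $\beta(G)\le2\nu/d$, so $\mathrm{OPT}\le4\nu N$.

Since $t\log_2\nu_0\le4^t=d^{1/k}$, we have
$$\log n=O\big(d\log(d\nu)\big)=O\big(d^{1+1/k}\big).$$
The quotient of the two bounds is therefore $\Omega\big((\log n)^{(k-1)/(k+1)}\big)$, which exceeds $(\log n)^{1-\varepsilon}$ for large $\nu_0$.

Moreover, $d=O((\log\nu_0)^{2k})$. So the reduction, followed by any polynomial-time algorithm, runs in time quasi-polynomial in $\nu_0$. □

## 3. Mathematical programming model

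A *placement* $P$ is a rectangle of $R$ together with a position on the board. Let $c_P$ be its cost, and let $g_z$ be the gain of cell $z$. For non-negative gains, eliminating the cell variables from the linear relaxation of the model of Abraham et al. (2023) gives
$$\max\ \sum_z g_z\min\Big\{1,\sum_{P\ni z}\lambda_P\Big\}-\sum_Pc_P\lambda_P \tag{5}$$
subject to
$$\sum_{P\text{ a placement of }r}\lambda_P\le1\quad(r\in R),\qquad\lambda\ge0. \tag{6}$$

Our construction limits the quality of this bound without any complexity assumption.

**Proposition 2.** *For every $d\ge2$ and $\varepsilon>0$, some instance of UBP($d$) has $\mathrm{OPT}>0$ and a relaxation value of at least $(d-\varepsilon)\mathrm{OPT}$.*

*Proof.* Let $G$ be the complete graph on $\nu\ge2$ vertices. Then (1) gives $0<\mathrm{OPT}\le(\nu+2d-1)N$.

Assign the value $1/2$ to each of the $2d\nu N$ standard positions, using a separate rectangle for each. The supply suffices because boxes of the same level are disjoint. Every 1-cell lies in at most two standard positions, so the minimum in (5) causes no loss. Each position contributes $\frac12\big(A-(A-1)\big)$, and the total is $d\nu N$. Now let $\nu$ grow. □

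## 4. Approximation algorithms

This section shows that part (i) of Theorem 1 is tight and that part (iii) is nearly tight. The algorithms adapt established methods. They allow arbitrary non-negative gains, individual non-negative costs, and limited supplies.

**Theorem 2.** *For non-negative gains and costs, BoPP has deterministic polynomial-time algorithms with the following ratios:*

* *(i) $(1+\varepsilon)d$, for every fixed $\varepsilon>0$;*
* *(ii) $O(1+\log\min\{m,n\})$.*

Both parts use the following observation. Fix an optimal solution $\mathcal P$, and assign every covered cell to one placement that covers it. Let $\pi_P$ be the gain assigned to $P$, minus $c_P$.

We have $\pi_P\ge0$, since otherwise removing $P$ would increase the profit. Furthermore,
$$\sum_{P\in\mathcal P}\pi_P=\mathrm{OPT},\qquad\operatorname{profit}(\mathcal P')\ge\sum_{P\in\mathcal P'}\pi_P\quad\text{for all }\mathcal P'\subseteq\mathcal P. \tag{7}$$

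**Proof of (i).** We use the shifting method of Hochbaum & Maass (1985). Choose an integer $k$ with $1-2/k\ge1/(1+\varepsilon)$.

Some size $h\times w$ accounts for at least $\mathrm{OPT}/d$ of the first sum in (7). Cut the board into blocks by a randomly shifted grid with spacing $kh\times kw$. A placement of size $h\times w$ is cut with probability less than $2/k$. So for some shift there is a solution of profit at least $(1-2/k)\mathrm{OPT}/d$ that uses only this size and has every rectangle inside a block.

A block that can hold one rectangle can be covered completely by at most $k^2$ rectangles lying inside it. Since gains and costs are non-negative, we may assume that no block holds more than $k^2$ rectangles.

The algorithm tries all sizes and all shifts. For each block and each $\ell\le k^2$, it finds by enumeration the largest gain that $\ell$ rectangles can cover inside the block. Dynamic programming over the blocks then gives the largest gain for each total number of rectangles, up to the supply. From this gain we subtract the cost of that many cheapest rectangles of the size.

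The best result has profit at least $\mathrm{OPT}/((1+\varepsilon)d)$. The running time is $(mn)^{O(k^2)}$ times a polynomial in the input length. □

**Proof of (ii).** We adapt the methods of Chan & Har-Peled (2012) and Ene et al. (2017) to the profit objective. By symmetry, assume $m\le n$.

*Grouping.* A placement whose height is in $[2^j,2^{j+1})$ meets a row with index divisible by $2^j$. Call the first such row, say row $s2^j$, its *axis*. The placement lies strictly between rows $(s-1)2^j$ and $(s+2)2^j$.

Group the placements by $j$ and by $s$ modulo 3. Within a group, placements with different axes are disjoint. There are at most $3(1+\log_2m)$ groups, so by (7) it suffices to achieve a constant ratio within each group.

*Weights and conflicts.* Solve the linear program (5)–(6) restricted to one group, and discard placements with $\lambda_P=0$. The *mass* of a set of placements is the sum of their values $\lambda_P$.

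For each axis and column, form two lists of the placements with that axis that meet the column. The upper list is sorted by top edge, highest first. The lower list is sorted by bottom edge, lowest first. Ties are broken by one fixed order.

Associate a covered cell with the upper list of its column and axis if it lies on or above the axis, and with the lower list otherwise. The placements covering the cell form an initial segment of its list.

A placement is *active* in a list if its predecessors have mass less than 1. Let $\mu_P$ be the total gain of the cells of $P$ in whose lists $P$ is active, minus $c_P$. In any initial segment, either all members are active or the active members have mass at least 1. Hence the value of (5) is at most $\sum_P\lambda_P\mu_P$.

Two distinct placements *conflict* if they are active in a common list, or if they are placements of the same rectangle. A conflict-free family is a feasible solution. Its profit is at least its total weight $\mu$, since no cell is counted twice.

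*A placement with few conflicts.* We claim that every non-empty family $\mathcal F$ of these placements has a member whose conflicting members in $\mathcal F$ have mass at most 33. Let $\Lambda$ be the mass of $\mathcal F$. Following Clarkson & Shor (1989), sample each $P\in\mathcal F$ independently with probability $\lambda_P/2$.

If $P,Q\in\mathcal F$ are active in a common list, then they are its first two sampled members with probability at least $\lambda_P\lambda_Q/8$. This is because the predecessors of the later one have mass less than 1.

On the other hand, suppose that an axis has $\ell$ sampled placements. As the column moves from left to right, the set of those that meet it takes at most $2\ell$ non-empty values. So at most $4\ell$ pairs occur as the first two sampled members of a list of this axis.

The expected sample size is $\Lambda/2$. It follows that the sum of $\lambda_P\lambda_Q$ over pairs active in a common list is at most $16\Lambda$. By (6), pairs belonging to the same rectangle add at most $\Lambda/2$. Each pair has two members, so averaging proves the claim.

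*Rounding.* Apply the fractional local ratio method of Bar-Yehuda, Halldórsson, Naor, Shachnai, & Shapira (2006):

1. Discard the placements of non-positive weight. If none remain, return the empty family.
2. Choose $P$ as in the claim. Subtract its current weight $\theta$ from the weights of $P$ and of all placements conflicting with it.
3. Solve the resulting instance recursively. Add $P$ to the answer if this creates no conflict.

Step 2 affects placements of mass at most 34, so it lowers $\sum_Q\lambda_Q\mu_Q$ by at most $34\theta$. The answer contains at least one affected placement, so undoing the subtraction raises its weight by at least $\theta$. By induction, the answer has weight at least $\frac1{34}\sum_Q\lambda_Q\mu_Q$.

The best answer over all groups therefore has ratio at most $102(1+\log_2m)$. □

Combining the two theorems gives the threshold.

**Corollary 1.** *Assume P ≠ NP and the Unique Games Theorem, and let gains and costs be non-negative. For every fixed $d\ge1$, the infimum of the ratios achievable in polynomial time for BoPP with $d$ sizes is exactly $d$. For identical rectangles that may be rotated by 90 degrees, the infimum is exactly 2.*

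*Proof.* The first statement follows from Theorems 1(i) and 2(i). For the second, the two sizes constructed for $d=2$ are $3\times3L$ and $3L\times3$, with equal costs and effectively unlimited supply. This gives the lower bound. The proof of Theorem 2(i), with the two orientations in the role of sizes, gives the upper bound. □

## 5. Conclusions

For non-negative gains and costs, the number of rectangle sizes determines the approximation threshold of board packing, under the assumptions of Corollary 1. In the worst case, no polynomial-time method improves by a constant factor on using the best single size. This applies in particular to any heuristic for BoPP that is stopped after polynomially many steps. The lower bounds also hold when negative gains are permitted, since that only enlarges the class of instances.

The hard instances use very elongated rectangles, each of which earns only one unit more than it costs. They are therefore consistent with the good practical results of Abraham et al. (2023). Two questions remain open here. One is the threshold when all rectangles are squares. The other is the gap between $(\log n)^{1-\varepsilon}$ and $O(\log n)$ when the number of sizes is unrestricted.

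## References

Abraham, G., Dosa, G., Hvattum, L. M., Olaj, T. A., & Tuza, Zs. (2023). The board packing problem. *European Journal of Operational Research*, 308(3), 1056–1073.

Alon, N., & Chung, F. R. K. (1988). Explicit construction of linear sized tolerant networks. *Discrete Mathematics*, 72, 15–19.

Bansal, N., & Khot, S. (2009). Optimal long code test with one free bit. In *Proceedings of FOCS 2009* (pp. 453–462).

Bar-Yehuda, R., Halldórsson, M. M., Naor, J., Shachnai, H., & Shapira, I. (2006). Scheduling split intervals. *SIAM Journal on Computing*, 36(1), 1–15.

Berman, P., & Schnitger, G. (1992). On the complexity of approximating the independent set problem. *Information and Computation*, 96(1), 77–94.

Bhore, S., Chan, T. M., & Manurangsi, P. (2026). Approximation algorithms for geometric maximum coverage. arXiv:2607.29160.

Chan, T. M., & Grant, E. (2014). Exact algorithms and APX-hardness results for geometric packing and covering problems. *Computational Geometry*, 47(2), 112–124.

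Chan, T. M., & Har-Peled, S. (2012). Approximation algorithms for maximum independent set of pseudo-disks. *Discrete & Computational Geometry*, 48(2), 373–392.

Clarkson, K. L., & Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 387–421.

Elbassioni, K., Gajjala, R., & Ray, S. (2026). Tight approximation thresholds for geometric stabbing. arXiv:2607.28062.

Ene, A., Har-Peled, S., & Raichel, B. (2017). Geometric packing under nonuniform constraints. *SIAM Journal on Computing*, 46(6), 1745–1784.

Feige, U., Immorlica, N., Mirrokni, V. S., & Nazerzadeh, H. (2013). PASS approximation: A framework for analyzing and designing heuristics. *Algorithmica*, 66(2), 450–478.

Hochbaum, D. S., & Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1), 130–136.

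Khot, S. (2002). On the power of unique 2-prover 1-round games. In *Proceedings of STOC 2002* (pp. 767–775).

Khot, S., Minzer, D., & Safra, M. (2017). On independent sets, 2-to-2 games, and Grassmann graphs. In *Proceedings of STOC 2017* (pp. 576–589).

Khot, S., Minzer, D., & Safra, M. (2023). Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics*, 198(1), 1–92.

OpenAI (2026). The Unique Games Theorem. Preprint, github.com/openai/math.

Pach, J., & Tardos, G. (2010). Coloring axis-parallel rectangles. *Journal of Combinatorial Theory, Series A*, 117(6), 776–782.

Reingold, O., Trevisan, L., Tulsiani, M., & Vadhan, S. (2008). Dense subsets of pseudorandom sets. In *Proceedings of FOCS 2008* (pp. 76–85).

Vinh, L. A. (2011). The Szemerédi–Trotter type theorem and the sum-product estimate in finite fields. *European Journal of Combinatorics*, 32(8), 1177–1181.
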